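\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\err}{\operatorname{err}_{\ell_1}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Limits of Approximate Gradient Coding for Bounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate gradient codes are usually judged by their least-squares decoding error. When the individual gradients are bounded, the error in their average is governed by the $\ell_1$ decoding error, for which least-squares analysis gives $O(1/\sqrt d)$ at replication factor $d$. We show that the optimal order is $1/d$. If an adversary chooses a $\delta$ fraction of the compute nodes to straggle, a sparse random code recovers the exact sum of all but a
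$$(1+o(1))\frac{\ln(1/(1-\delta))}{(1-\delta)d}$$
fraction of the gradients. This error is optimal, constant included, among linear codes in which no two nodes share a constant fraction of their data. Against every linear code, a polynomial-time adversary forces error $(1-o(1))\delta/((1-\delta)d)$. Both lower bounds hold however finely the data is partitioned.
\end{abstract}

\section{Introduction}

A synchronous distributed computation must either wait for its slowest nodes or do without them. Gradient coding \cite{tandon} makes the second choice possible by storing each piece of data on several nodes. Exact recovery requires more copies than there are stragglers, which is costly when a constant fraction $\delta$ of the nodes straggle. Raviv et al.\ \cite{raviv} and Charles, Papailiopoulos and Ellenberg \cite{cpe} showed that a small replication factor $d$ is enough for approximate recovery.

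For random stragglers, the error can be exponentially small in $d$ \cite{cpe,wang,gw}. For adversarial stragglers, Ramanujan graphs give normalized squared error $O(1/d)$ \cite{raviv}. Later work has studied the same measure for block designs and their relatives \cite{kadhe,sakorikar,jiang}, for codes that serve both straggler models \cite{gw,dgm}, and for shorter messages \cite{munim}.

Squared error is the right measure when the gradients are bounded only in mean square. Often each gradient is bounded, because the loss is Lipschitz or because gradients are clipped. The worst-case error in the average gradient is then exactly the normalized $\ell_1$ decoding error. The least-squares guarantees bound this by $O(1/\sqrt d)$, so they require $d$ of order $1/\epsilon^2$ for accuracy $\epsilon$.

The known lower bounds count the tasks that lose all of their copies. This gives error of order $\delta/d$ when there are as many tasks as nodes \cite{raviv}. However, the designer may divide the data into many more tasks, and the count then falls to about $\delta^d$ \cite{slk}. These results leave the necessary replication factor between $\log(1/\epsilon)$ and $1/\epsilon^2$.

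Three questions from \cite{cpe} concern this gap. Its authors proposed studying the $\ell_1$ error, and asked whether the $\ell_1$ restricted isometry property (RIP-1) of expanders leads to better codes. They asked for the capacity of approximate gradient coding. They also proved that adversarial straggler selection is NP-hard, and suggested that this might protect a code against efficient adversaries.

\paragraph{Our Contributions}
We show that the replication factor needed for accuracy $\epsilon$ is $\Theta(1/\epsilon)$. For the upper bound, we extend RIP-1 from sparse vectors to all vectors. The resulting code has error $(1+o(1))c(\delta)/d$, where
$$c(\delta)=\frac{1}{1-\delta}\ln\frac{1}{1-\delta}.$$
Its decoder uses bounded coefficients and returns the exact sum of almost all of the gradients. It therefore also solves the partial recovery problem of \cite{slk} with one message per node and constant replication. The one-message cyclic scheme of \cite{slk} has replication linear in the number of nodes for fixed $\epsilon<\delta$.

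We then prove two lower bounds. The first applies to every linear code and is enforced by a polynomial-time adversary. Its constant is $\delta/(1-\delta)$, which is within a factor $1+O(\delta)$ of $c(\delta)$ for small $\delta$, and within a factor $1.39$ for all $\delta\le 1/2$. Computational hardness can thus give a public linear code little protection. The second bound shows that $c(\delta)$ is the exact constant when pairs of nodes share a vanishing fraction of their data, as they do in sparse random graphs, sparse block designs and our construction. Neither bound restricts the number of tasks, the coefficients, or the conditioning of the code.

\section{Setup}

\subsection{Notation}
We write $\ones$ for the all ones vector. For an operator, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The straggler fraction $\delta\in(0,1)$ is fixed, and $p=1-\delta$. All constants may depend on $\delta$. A \emph{$\xi$-random set} contains each node independently with probability $\xi$.

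\subsection{Problem Statement}
There are $k$ tasks with gradients $f_1,\dots,f_k$, and $n$ compute nodes. A code is a matrix $\G\in\RR^{k\times n}$, and node $j$ sends $\sum_i\G_{i,j}f_i$. The code has \emph{load} $s$ if every column has at most $s$ non-zero entries, and its \emph{replication factor} is $d=sn/k$. It has \emph{overlap} $\kappa$ if the supports of any two columns share at most $\kappa s$ tasks. We write $N(i)$ for the support of row $i$, and $N(U)=\bigcup_{i\in U}N(i)$.

\begin{definition}
Let $T\subseteq[n]$ be a set of stragglers, and let $\A$ consist of the other columns of $\G$. The $\ell_1$ decoding error is
$$\err(T)=\frac1k\min_x\|\A x-\ones\|_1 .$$
\end{definition}

Linear programming duality gives
\begin{equation}\label{dual}
\err(T)=\frac1k\max\{\ones^\top y:\ \A^\top y=0,\ \|y\|_\infty\le1\}.
\end{equation}
Suppose that $\|f_i\|\le1$ for all $i$, in any norm. By the triangle inequality, the master can estimate $\frac1k\sum_if_i$ to within $\err(T)$. No decoder, linear or not, does better. Indeed, if $y$ is optimal in (\ref{dual}) and $u$ is a unit vector, then the inputs $f_i=y_iu$ and $f_i=-y_iu$ produce the same messages.

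Our results are the following three theorems.

\begin{theorem}\label{upper}
For every $\eta>0$ there is a $C$ such that the following holds when $d=sn/k\ge C$, $n\ge d^7$ and $k\ge Cn$. There is a code with load $s$, overlap $C/d$ and entries in $[-2,2]$ such that, for every $T$ with $|T|\le\delta n$, some $x$ vanishing on $T$ satisfies
$$\G x\in\{0,1\}^k,\qquad \frac1k\|\G x-\ones\|_1\le(1+\eta)\frac{c(\delta)}{d},\qquad \|x\|_\infty\le\frac{C}{\sqrt d}.$$
\end{theorem}

\begin{theorem}\label{greedy}
For every $\eta>0$ there is a $C$ such that every code with $d\ge C$ and $n\ge Cd$ has a set $T$ of at most $\delta n$ stragglers with
$$\err(T)\ge(1-\eta)\frac{\delta}{(1-\delta)d}.$$
If $\G$ is rational, such a set can be found in polynomial time.
\end{theorem}

\begin{theorem}\label{sharp}
For every $\eta>0$ there is a $C$ such that every code with $d\ge C$, $n\ge Cd$ and overlap $1/C$ has a set $T$ of at most $\delta n$ stragglers with
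$$\err(T)\ge(1-\eta)\frac{c(\delta)}{d}.$$
\end{theorem}

The rate $1/d$ is out of reach for the usual one-step decoder. In a binary code with $d$ copies of each task, that decoder weights a task in proportion to its number of surviving copies. This number fluctuates by order $\sqrt d$ even under random stragglers, so the $\ell_1$ error is at least of order $1/\sqrt d$.

\section{Pooled Gradient Codes}

We merge the tasks into slightly fewer pools than there are non-stragglers. Codes with fewer data blocks than nodes appear in \cite{gw,dgm}, and recovering most of a message through an expander is a familiar step in coding theory \cite{spielman,ael}. Here we need the sharp constant, together with a bound on the real decoding coefficients for all straggler sets at once.

Fix $0<\gamma<p/10$, and let $K=\lfloor(p-4\gamma)n\rfloor$. Divide the tasks into $K$ pools of size at most $\lceil k/K\rceil$. In this section $d$ is an integer, $n\ge d^7$, and $o(1)$ refers to $d\to\infty$.

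Each pool $i$ draws $d$ nodes uniformly with replacement, forming a set $N(i)$. Let $\B\in\RR^{K\times n}$ have independent entries, uniform on $[-2,-1]\cup[1,2]$ when $j\in N(i)$ and zero otherwise. A node is \emph{overloaded} if it has more than $(p-3\gamma)d$ pools. To form $\G$, give each task the row of its pool, and set the overloaded columns to zero.

Let $t_*=\ln(1/(p-3\gamma))$. Let $b\ge t_*+1$ be a sufficiently large multiple of $1/\gamma$, and put
$$\theta=\gamma/b,\qquad u_0=\lceil bn/d\rceil.$$

\medskip
\noindent{\bf Decoding:} The master proceeds as follows.
\begin{enumerate}
\item Let $S$ be the set of non-stragglers that are not overloaded, and let $L=\emptyset$.
\item While some pool $i\notin L$ has $|N(i)\cap S|<\theta d$, add $i$ to $L$ and remove $N(i)$ from $S$.
\item By linear programming, find an $x$ supported on $S$ that minimizes $\|x\|_\infty$ subject to $(\B x)_i=1$ for all $i\notin L$.
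\end{enumerate}

\subsection{The Assignment Graph}

\begin{lemma}\label{graph}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] Every set $U$ of at most $bn/d$ pools has $|N(U)|\ge n(1-e^{-d|U|/n})-\theta d|U|/16$.
\item[(b)] For every set $J$ of $\lceil\gamma n\rceil$ nodes, fewer than $u_0/4$ pools have $|N(i)\cap J|<3d|J|/(4n)$.
\item[(c)] At most $\gamma n$ nodes are overloaded, and no two nodes share three pools.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $u=|U|$, $t=du/n$ and $\zeta=\theta/16$. There are at most $(ed/t)^u$ sets of size $u$. First let $t\le\zeta/(2e)$. The number of repeated draws is dominated by a $\mathrm{Bin}(du,t)$ variable, so it exceeds $\zeta du$ with probability at most $(et/\zeta)^{\zeta du}$. For large $d$, the union bound over sets of size $u$ is at most $t^u$, and these terms sum to $O(d/n)$. For larger $t$, McDiarmid's inequality bounds the failure probability of each set by $e^{-2\zeta^2du}$, which also suffices.

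For (b), fix $J$. Each draw of a pool hits a new element of $J$ with conditional probability at least $(|J|-d)/n$. By the Chernoff bound, the pools fail independently with probability at most $e^{-c\gamma d}$, where $c$ is absolute. The union bound over $J$ and over sets of $\lceil u_0/4\rceil$ pools is $2^ne^{o(n)}e^{-c\gamma bn/4}$. This is $o(1)$ by the choice of $b$.

For (c), Chebyshev's inequality shows that a node is overloaded with probability at most $1/(\gamma^2d)$. The expected number of pairs sharing three pools is at most $n^5(d/n)^6\le1/d$. Now apply Markov's inequality.
\end{proof}

\subsection{Extending RIP-1 to All Vectors}

For $y\in\RR^K$, define the norm
$$\|y\|_*=\min_{y=y'+y''}\big(d\|y'\|_1+\sqrt{nd}\,\|y''\|_2\big).$$
Note that $\|y\|_*\ge\sqrt d\|y\|_1$. The next proof combines the RIP-1 argument of \cite{bgiks} with the net method for tall random matrices \cite{lprt}.

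\begin{lemma}\label{rip}
Fix a graph satisfying Lemma \ref{graph}. There is a $c_0>0$, depending only on $\delta$ and $\gamma$, such that the following holds with probability $1-o(1)$. If $|S|\ge(p-2\gamma)n$ and $y$ is supported on pools with at least $\theta d$ neighbors in $S$, then
$$\|(\B^\top y)_S\|_1\ge c_0\|y\|_*.$$
\end{lemma}

\begin{proof}
We begin with two estimates. For $x\in\{\pm1\}^n$, the entries of $\B x$ are independent and sub-Gaussian, with $\EE\exp((\B x)_i^2/(16d))\le\sqrt2$. By a union bound, with probability $1-o(1)$ all such $x$ have $\|\B x\|_2^2\le25nd$. Since also $\|\B^\top y\|_1\le2d\|y\|_1$, we get
\begin{equation}\label{rip_up}
\|\B^\top y\|_1\le5\|y\|_*\quad\text{for all }y.
\end{equation}
Next, let $\sigma_j(y)^2=\sum_{i:j\in N(i)}y_i^2$. If independent variables have densities at most $D$, then any combination of them with unit $\ell_2$ norm has density at most $\sqrt2D$ \cite{rv}. The entries $(\B^\top y)_j$ are therefore independent with densities at most $1/\sigma_j(y)$. If $\sigma_j(y)\ge\sigma$ for all $j\in J$, the volume of an $\ell_1$ ball gives
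\begin{equation}\label{smallball}
\PP\big(\|(\B^\top y)_J\|_1\le\rho|J|\big)\le(2e\rho/\sigma)^{|J|}.
\end{equation}
We now treat three classes of vectors $y$ as in the statement.

\medskip\noindent\emph{Support at most $u_1=\lfloor\theta n/(8d)\rfloor$.}
Order the support by decreasing $|y_i|$. Call an edge $(i,j)$ late if $j$ is adjacent to an earlier pool. By Lemma \ref{graph}(a), the first $u$ pools have at most $\theta du/8$ late edges. Summation by parts shows that the sum of $|y_i|$ over late edges is at most $\theta d\|y\|_1/8$. The sum of $|y_i|$ over all edges into $S$ is at least $\theta d\|y\|_1$. The coefficients have magnitudes in $[1,2]$, so
\begin{equation}\label{rip1}
\|(\B^\top y)_S\|_1\ge\big(\theta-\tfrac38\theta\big)d\|y\|_1\ge\tfrac12\theta d\|y\|_1 .
\end{equation}

\medskip\noindent\emph{Support at most $u_0$.}
Normalize so that $d\|y\|_1=n$. Let $U$ index the $u_1$ largest entries, and put $a=\theta/(40b)$. If every entry outside $U$ is smaller than $a$ in magnitude, then $d\|y_{U^c}\|_1\le\theta n/20$. In this case (\ref{rip1}) gives $\|(\B^\top y)_S\|_1\ge\theta n/4$.

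Otherwise $|y_i|\ge a$ on $U$. Counting edges that are not late shows that $J=N(U)\cap S$ has at least $\nu n$ elements, where $\nu=\theta^2/16$. Choose $\rho$ with $(4e\rho/a)^\nu=1/8$, and let $\tau=\min\{a/2,\rho\nu/(8b)\}$. Round $y$ toward zero to a vector $y'\in\tau\mathbb{Z}^K$. Then $\sigma_j(y')\ge a/2$ on $J$, and $\|\B^\top(y-y')\|_1\le\rho\nu n/2$.

The integer vector $y'/\tau$ has $\ell_1$ norm at most $n/(d\tau)$, so for large $d$ there are at most $2^n$ choices of $y'$. There are at most $2^n$ choices of $J$, and (\ref{smallball}) bounds the failure probability of each pair by $8^{-n}$. Thus, with probability $1-o(1)$, every $y$ in this class satisfies
\begin{equation}\label{rip2}
\|(\B^\top y)_S\|_1\ge c_1d\|y\|_1,\qquad c_1=\min\{\theta/4,\rho\nu/2\}.
\end{equation}

\medskip\noindent\emph{Arbitrary support.}
Normalize so that $\|y\|_*=n$. Write $y=y'+y''$, where $y'$ contains the $u_0$ largest entries. If $\sqrt{nd}\|y''\|_2\le c_1n/20$, then $d\|y'\|_1\ge n/2$. In this case (\ref{rip_up}) and (\ref{rip2}) give $\|(\B^\top y)_S\|_1\ge c_1n/4$.

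Otherwise, cap the magnitudes of $y$ at the $u_0$th largest to get a vector $\bar y$. Then $\|\bar y\|_2\ge\|y''\|_2$ and $\bar y_i^2\le\|\bar y\|_2^2/u_0$. By Lemma \ref{graph}(b), the average of $\sigma_j(y)^2$ over any $\lceil\gamma n\rceil$ nodes is at least $9d\|\bar y\|_2^2/(16n)$. Hence $\sigma_j(y)\ge c_1/30$ for all but $\gamma n$ nodes.

For $0<\tau'<1$, the set of vectors of norm $n$ with this last property contains a $\tau'n$-net in $\|\cdot\|_*$ of size at most $(3/\tau')^K$. By (\ref{smallball}), the probability that some net point $z$ and some $S$ satisfy $\|(\B^\top z)_S\|_1\le10\tau'n$ is at most
$$2^n(3/\tau')^{(p-4\gamma)n}(C'\tau')^{(p-3\gamma)n},$$
where $C'$ does not depend on $\tau'$. This is $o(1)$ for a small constant $\tau'$. By (\ref{rip_up}), we then have $\|(\B^\top y)_S\|_1\ge5\tau'n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Throughout the second decoding step, $N(L)$ is disjoint from $S$ and $n-|S|\le(\delta+\gamma)n+\theta d|L|$. If $|L|$ reached $\lceil t_*n/d\rceil$, Lemma \ref{graph}(a) would give
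$$(\delta+3\gamma)n-\gamma n/16\le|N(L)|\le(\delta+2\gamma)n,$$
which is false. So this step ends with $|L|\le t_*n/d$ and $|S|\ge(p-2\gamma)n$.

By Lemma \ref{rip}, every $y$ vanishing on $L$ satisfies $\ones^\top y\le\|(\B^\top y)_S\|_1/(c_0\sqrt d)$. By duality, the third step has a solution with $\|x\|_\infty\le1/(c_0\sqrt d)$. Pools in $L$ have no neighbors in $S$, so $\G x$ is zero on their tasks and one on all others.

If $k\ge n/\gamma$, the fraction of tasks lost is at most $(1+O(\gamma))c(\delta)/d$, and the load is at most $(1+O(\gamma))dk/n$. Two nodes share at most $2\lceil k/K\rceil$ tasks. Taking $\gamma$ small, and reducing $d$ by a factor $1+O(\gamma)$ to meet the given load, proves the theorem.
\end{proof}

For any $k\ge n$ we have $\lceil k/K\rceil\le2k/K$. The same code therefore has error $O(1/d)$ in the square case $k=n$.

\section{Adversarial Stragglers}

We say that the adversary \emph{kills} task $i$ by turning all of $N(i)$ into stragglers. When $k\gg n$, the killed tasks may be a negligible fraction of the data. However, $r$ non-stragglers span at most $r$ dimensions. We show that this forces a typical kill to cost about $k/r$ in $\ell_1$ norm.

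\subsection{Lewis Weights}

We use a regularized form of the change of density of Lewis \cite{lewis}. Such weights are standard in $\ell_1$ sparsification \cite{blm}, where linear size was recently achieved \cite{rr}. We work with the weights directly, which preserves the leading constant.

\begin{lemma}\label{lewis}
Let $W\subseteq\RR^{\cI}$ be a subspace, and let $a_i>0$ for $i\in\cI$. There are weights $w_i\ge a_i$ with $\sum w_i\le\dim W+\sum a_i$, and a symmetric matrix $M$ with entries in $[-1,1]$, such that:
\begin{enumerate}
\item[(a)] For $f\in W$, we have $(Mf)_i=f_i/w_i$ and $(f_i/w_i)^2\le\sum_tf_t^2/w_t$.
\item[(b)] We have $\|M\|_F^2\le\sum_i1/w_i$, and every row of $M$ has squared norm at most $1/\min_iw_i$.
\item[(c)] For all $x$, we have $\sum_iw_i(Mx)_i^2\le\sum_ix_i^2/w_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the columns of $F$ be a basis of $W$, and let $D=\operatorname{diag}(w)$. The function $\ln\det(F^\top D^{-1}F)+\sum w_i$ tends to infinity with $\max w_i$, so it has a minimizer on $\{w\ge a\}$. Its $i$th partial derivative is $1-P_{ii}/w_i$, where $P$ is the orthogonal projector onto $D^{-1/2}W$. At the minimizer, $P_{ii}\le w_i$, with equality unless $w_i=a_i$. This bounds $\sum w_i$.

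Put $M=D^{-1/2}PD^{-1/2}$. Its entries lie in $[-1,1]$ because $P_{it}^2\le P_{ii}P_{tt}$. Part (a) holds because $P$ fixes $D^{-1/2}f$ and $P_{ii}\le w_i$. Part (c) holds because $\|P\|\le1$. Finally, $\sum_tP_{it}^2=P_{ii}$ gives the bound on the rows, and by symmetry
\[
\sum_{i,t}\frac{P_{it}^2}{w_iw_t}\le\sum_{i,t}\frac{P_{it}^2}{w_i^2}\le\sum_i\frac1{w_i}.\qedhere
\]
\end{proof}

\subsection{A Polynomial-Time Adversary}

\begin{proof}[Proof of Theorem \ref{greedy}]
We may assume that $\eta<1$. Let $\theta=\eta/9$, and define the potential
$$\Phi(T)=\max\{\ones^\top y-\theta\|y\|_2^2:\ \A^\top y=0,\ \|y\|_\infty\le1\}.$$
By (\ref{dual}), $0\le\Phi(T)\le k\err(T)$. The adversary starts from $T=\emptyset$. Among tasks with $|N(i)|\le d/\theta$ and $N(i)\not\subseteq T$, it kills one that gives the largest increase in $\Phi$ per new straggler. It repeats this until $\Phi(T)>\theta^4k$ or $|T|>\delta n-d/\theta$. There are at most $n$ steps, each requiring at most $k$ convex quadratic programs.

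Consider one step. Let $y$ be the current maximizer, and let $r=n-|T|$. Shrinking $y$ does not improve the objective, so $\ones^\top y\ge2\theta\|y\|_2^2$. Hence $\theta\|y\|_2^2\le\Phi(T)\le\theta^4k$. By Markov's inequality, the set
$$\cI=\{i:\ |y_i|\le\theta,\ |N(i)|\le d/\theta\}$$
has at least $(1-2\theta)k$ elements. Apply Lemma \ref{lewis} to the span of $\ones$, $y$ and the columns of $\A$, all restricted to $\cI$. Taking $\sum a_i=1$ gives $\sum w_i\le r+3$.

For $i\in\cI$, extend $Me_i$ by zero and consider $y+(1-\theta)Me_i$. This vector has entries in $[-1,1]$. By Lemma \ref{lewis}(a), it is orthogonal to every column outside $T\cup N(i)$. Therefore
$$\Phi(T\cup N(i))-\Phi(T)\ge\frac{(1-\theta)(1-2\theta y_i)}{w_i}-\theta\|Me_i\|_2^2.$$
Summing over $i$, and using Lemma \ref{lewis}(b) and the Cauchy--Schwarz inequality,
$$\sum_{i\in\cI}\big(\Phi(T\cup N(i))-\Phi(T)\big)\ge(1-3\theta)\sum_{i\in\cI}\frac1{w_i}\ge(1-7\theta)\frac{k^2}{r+3}.$$
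On the other hand, $\sum_i|N(i)\setminus T|\le rs$. So an eligible task exists. If the chosen task adds $u$ stragglers, it increases $\Phi$ by at least
$$(1-7\theta)\frac{k^2u}{sr(r+3)}\ge(1-8\theta)\frac{k^2}{s}\Big(\frac1{r-u}-\frac1r\Big).$$
Here we used that $u\le d/\theta$, $r\ge pn$ and $n/d$ is large.

If the process ends with $\Phi(T)>\theta^4k$, we are done because $d$ is large. Otherwise it ends with $r<pn+d/\theta$. The increases telescope, giving
\[
\err(T)\ge\frac{1-8\theta}{d}\Big(\frac nr-1\Big)\ge(1-9\theta)\frac{\delta}{pd}.\qedhere
\]
\end{proof}

\section{Gradient Codes with Small Overlap}

The adversary can afford about $\beta n/d$ random kills, where $\beta=\ln(1/p)$. The previous proof values each kill at $k/r$, with $r$ the number of non-stragglers at that moment. To reach $c(\delta)$, we must value every kill at its final worth $k/(pn)$. The difficulty is that the final column span depends on the killed tasks.

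We will replace this span by a fixed subspace of dimension about $pn$. Roughly, we keep only the directions that would survive a few more independent stragglers. Lemma \ref{conc} shows that these directions barely depend on which tasks were killed. Lemmas \ref{repair} and \ref{realize} let the adversary remove the effect of the other directions at small cost.

Put $m=n/d$. In this section, $o(1)$ refers to $d\to\infty$, $m\to\infty$ and $\kappa\to0$, uniformly over codes, with all other parameters fixed. Fix a small $\eta>0$. Let $\cI$ be the set of tasks with $|N(i)|\le d/\eta$, so that $|\cI|\ge(1-\eta)k$.

Let $H\subseteq\RR^\cI$ be spanned by $\ones$ and the columns of $\G$, restricted to $\cI$. Apply Lemma \ref{lewis} to $H$ with $a_i=n/k$, and call the weights $\omega_i$. Then $\omega_i\ge n/k$ and $\sum\omega_i\le3n$. We give $H$ the inner product $\langle f,g\rangle=\sum f_ig_i/\omega_i$.

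Define $h_i\in H$ by $\langle h_i,f\rangle=f_i/\omega_i$. Lemma \ref{lewis}(a) gives $\|h_i\|\le1$. For $y\in\RR^\cI$, let $\hat y=\sum\omega_iy_ih_i$. Then
$$\langle\hat y,f\rangle=\sum_iy_if_i,\qquad\|\hat y\|^2\le\sum_i\omega_iy_i^2.$$
Every $g\in H$ equals $\hat y$ for $y_i=\langle h_i,g\rangle$, and this choice has $\sum\omega_iy_i^2=\|g\|^2$. Define
$$\cZ=\{\hat y:\|y\|_\infty\le1\},\qquad\cK=\cZ+\{g:\|g\|\le\sqrt m\}.$$
For $T\subseteq[n]$, let $W_T\subseteq H$ be spanned by $\ones$ and the columns outside $T$. Let $Q_T$ be the orthogonal projector onto $W_T^\perp$. It is increasing in $T$.

Finally, add dummy indices $i$, each with a singleton set $N(i)$, until every node belongs to exactly $s$ of the sets $N(i)$. Two nodes still belong to at most $\kappa s$ common sets. A \emph{Poisson set of rate $b$} is a multiset that contains each index, real or dummy, an independent $\mathrm{Poisson}(b/s)$ number of times.

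\subsection{Two Approximation Lemmas}

\begin{lemma}\label{repair}
For every $g\in H$ and $t>0$, we have $g\in2t\cZ+\sum_{i\in R'}c_ih_i$ for some $R'\subseteq\cI$ and coefficients $c_i$ with
$$|R'|\le18\|g\|^2/t^2,\qquad\sum_i|c_i|\le2\|g\|^2/t.$$
\end{lemma}

\begin{proof}
We iterate Maurey's sampling argument. Suppose that $\|g\|^2\le a$, and let $y_i=\langle h_i,g\rangle$. If $a\le t^2$, then $g\in t\cZ$ and we stop. Otherwise, split the sum $g=\sum\omega_iy_ih_i$. The terms with $|y_i|\le t$ form an element of $t\cZ$. The other terms have $\sum\omega_i|y_i|\le a/t$.

Sample $\lceil8a/t^2\rceil\le9a/t^2$ of these other terms independently, with probabilities proportional to $\omega_i|y_i|$. This gives an unbiased estimate of their sum, with coefficients of total magnitude at most $a/t$ and mean squared error at most $a/8$. Fix a sample with at most this error. Repeat on the remainder with parameters $(a/8,t/2)$. The ratio $a/t^2$ halves in each round, so the process stops. Summing the geometric series gives the bounds.
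\end{proof}

The next lemma says that an average over random straggler sets can be imitated by one set of similar size. It uses the blowing-up phenomenon \cite{agk}.

\begin{lemma}\label{realize}
Fix $C,\epsilon>0$, and let $d$ be large. Let $T\subseteq[n]$ and $\|v\|^2\le Cm$, and let $T'$ be $\xi$-random. Then there are a set $T''$ of size at most $2\xi n+o(n)$ and a vector $z\perp W_{T\cup T''}$ such that
$$\EE\,Q_{T\cup T'}v\in z+\epsilon\cK.$$
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $H$. Split $g=\sum\omega_i\langle h_i,g\rangle h_i$ according to whether $|\langle h_i,g\rangle|\le2\sqrt{\ln d}$. The first part lies in $2\sqrt{\ln d}\,\cZ$. The second has expected squared norm $O(n/d)=O(m)$. So the norm with unit ball $\cK$ satisfies $\EE\|g\|_\cK=O(\sqrt{\ln d})$.

The dual Sudakov inequality \cite{pt} states that the Euclidean unit ball is covered by $\exp(O((\EE\|g\|_\cK/t)^2))$ translates of $t\cK$. The ball of radius $\sqrt{Cm}$ is therefore covered by $\mathcal N=e^{O(m\ln d)}=e^{o(n)}$ translates of $\frac\epsilon4\cK$. Partition the sets $T'$ into classes according to the first translate containing $Q_{T\cup T'}v$.

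Draw $L=\lceil8C/\epsilon^2\rceil$ independent copies of $T'$. With probability at least $3/4$, all of them lie in classes of probability at least $1/(4\mathcal NL)$. With probability at least $1/2$, the average of the corresponding vectors $Q_{T\cup T'}v$ is within $\epsilon\sqrt m/2$ of its mean. Fix an outcome with both properties.

By McDiarmid's inequality, the expected Hamming distance from a fresh $\xi$-random set to any one of these $L$ classes is at most $\sqrt{n\ln(4\mathcal NL)/2}=o(n)$. By Markov's inequality, some set of size at most $2\xi n$ is within distance $o(n)$ of all of them. Choose nearest members $T_1,\dots,T_L$ of the classes. Take $T''=\bigcup_lT_l$ and $z=\frac1L\sum_lQ_{T\cup T_l}v$. Replacing a set by another in its class moves the vector by an element of $\frac\epsilon2\cK$, which proves the claim.
\end{proof}

\subsection{Comparing Kills with Independent Stragglers}

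The following lemma is our main use of small overlap. It says that directions unaffected by independent stragglers are also unaffected by a typical kill, up to a correction of small Frobenius norm. The rescaling is in the spirit of Forster \cite{forster} and of rank bounds for design matrices \cite{bdwy}.

\begin{lemma}\label{compare}
Let $T\subseteq[n]$ and $\alpha,\xi\in(0,1)$, and let $\Gamma$ be an operator on $H$ with $\|\Gamma\|\le1$. Put $D_i=Q_{T\cup N(i)}-Q_T$ and $\rho=\EE\|\Gamma Q_{T\cup T'}\|_F^2$, where $T'$ is $\xi$-random. Then there is an operator $X$ with $\|X\|_F^2\le\alpha n$ such that
$$\frac1s\sum_i\|\Gamma(I-X)D_i\|_F^2\le\frac{2\rho}{\alpha}+\frac{16\alpha n}{\xi}+\frac{4\kappa n}{\alpha}.$$
\end{lemma}

\begin{proof}
First suppose that $\ones$ and the columns outside $T$ are linearly independent. Below, $j$ ranges over nodes outside $T$. Let $z_j\in W_T$ be the dual basis vector for column $j$. For any set $J$, the operator $Q_{T\cup J}-Q_T$ projects onto the span of $\{z_j:j\in J\}$.

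The function $\ln\det(I+\sum e^{t_j}z_jz_j^\top)-\alpha\sum t_j$ has a minimizer. Indeed, by independence its first term is at least $\sum\max\{t_j,0\}$ minus a constant. Rescale each $z_j$ by $e^{t_j/2}$ at this minimizer, and put
$$\Sigma=\sum_jz_jz_j^\top,\qquad F=(I+\Sigma)^{-1/2},\qquad u_j=Fz_j,\qquad X=\sum_ju_ju_j^\top=I-F^2.$$
Stationarity gives $\|u_j\|^2=\alpha$. Since $0\preceq X\preceq I$, we have $\|X\|_F^2\le\tr X\le\alpha n$.

Write the Gram matrix of $\{u_j:j\in N(i)\}$ as $\alpha I+E_i$. The overlap condition gives
$$\sum_i\|E_i\|_F^2\le\kappa s\sum_{j,j'}\langle u_j,u_{j'}\rangle^2\le\kappa s\alpha n.$$
At most $4\|E_i\|_F^2/\alpha^2$ eigenvalues of this Gram matrix are below $\alpha/2$. So the range of $D_i$ has a subspace, of at most this codimension, whose vectors $v=\sum_{j\in N(i)}c_jz_j$ satisfy $\|v\|^2\ge\|Fv\|^2\ge\alpha\|c\|_2^2/2$. Treating this subspace and its orthogonal complement separately,
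$$\|\Gamma(I-X)D_i\|_F^2\le\frac2\alpha\sum_{j\in N(i)}\|\Gamma F^2z_j\|^2+\frac{4\|E_i\|_F^2}{\alpha^2}.$$
Summing over $i$ and using $F^2\Sigma F^2\preceq X$, we get
\begin{equation}\label{cmp}
\frac1s\sum_i\|\Gamma(I-X)D_i\|_F^2\le\frac2\alpha\tr(\Gamma X\Gamma^\top)+\frac{4\kappa n}{\alpha}.
\end{equation}

To bound the trace, let $\Sigma'=\xi^{-1}\sum_{j\in T'}z_jz_j^\top$ and $E=F(\Sigma'-\Sigma)F$. Then $\EE E=0$ and $\EE\|E\|_F^2\le\alpha^2n/\xi$. Since $I+E=F(I+\Sigma')F$,
\begin{equation}\label{res}
Q_{T\cup T'}\succeq I-(I+\Sigma')^{-1}=X+FEF-Y,\qquad Y=FE^2(I+E)^{-1}F\succeq0.
\end{equation}
Split $Y=Y_1+Y_2$, where $Y_2$ comes from the eigenvalues of $E$ below $-1/2$. Then $\tr Y_1\le2\|E\|_F^2$, and $Y_2$ has rank $r\le4\|E\|_F^2$. The operator $I-(I+\Sigma')^{-1}$ is positive semidefinite, so $Y_2\preceq I+FEF$. Taking the trace on the range of $Y_2$ gives
$$\tr Y_2\le r+\sqrt r\|E\|_F\le6\|E\|_F^2.$$
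Taking expectations in (\ref{res}) now gives $\tr(\Gamma X\Gamma^\top)\le\rho+8\alpha^2n/\xi$. With (\ref{cmp}), this proves the independent case.

In general, work in $H\oplus\RR^n$. Append $\tau e_j$ to column $j$, append zero to $\ones$, and replace $\Gamma$ by $\Gamma\oplus0$. The vectors are now independent. As $\tau\to0$, each of the perturbed projectors converges to a block diagonal projector whose block on $H$ is the original one. Pass to a subsequence on which the operators $X$ converge, and take the block of the limit on $H$.
\end{proof}

\subsection{Concentration of the Surviving Directions}

For a multiset $R$, a $\xi$-random set $T'$ and a number $\Lambda>0$, define
$$\bQ(R)=\EE_{T'}\,Q_{N(R)\cup T'},\qquad\Pi(R)=(I+\Lambda\bQ(R))^{-1}.$$

\begin{lemma}\label{conc}
Fix $\epsilon>0$ and $\xi_*\in(0,1)$. There is a $\Lambda_*$ such that the following holds for all sufficiently small $\kappa$. For some $b\in[(1-3\eta)\beta,(1-2\eta)\beta]$, $\xi\le\xi_*$ and $\Lambda\in[1/\eta,\Lambda_*]$, a Poisson set $R$ of rate $b$ satisfies
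$$\EE\|\Pi(R)-\EE\Pi(R)\|_F^2\le\epsilon n.$$
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\eta$ and $\xi_*$. Let $L$ be a large integer. For $0\le l\le L+1$, let $\xi_l=l\xi_*/(L+1)$. Set $\Lambda_0=1/\eta$ and $\Lambda_{l+1}=(L\Lambda_l)^6$. Let $\bQ_l$ and $\Pi_l$ be the corresponding operators. Then $0\preceq\Pi_l(R)\preceq I$, and $\Pi_l(R)$ is decreasing in both $l$ and $R$. Put
$$q=b/s,\qquad\Delta_i=\Pi_l(R)-\Pi_l(R+i).$$
We have $0\preceq\Delta_i\preceq\Pi_l$ and $\EE\,q\sum_i\tr\Delta_i=-b\frac{\partial}{\partial b}\EE\tr\Pi_l$. By averaging over $b$ and over $1\le l\le L$, we may fix $b$ and $l$ such that
\begin{equation}\label{pigeon}
\EE\,q\sum_i\tr\Delta_i=O(n),\qquad\EE\tr(\Pi_{l-1}-\Pi_{l+1})=O(n/L).
\end{equation}

Let $R_t$ retain each point of $R$ with probability $t$ and add an independent Poisson set of rate $(1-t)b$. The Poisson covariance identity \cite[Theorem 20.2]{lp}, applied to each entry of $\Pi_l$, states that
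\begin{equation}\label{cov}
\EE\|\Pi_l-\EE\Pi_l\|_F^2=\int_0^1\EE\,q\sum_i\langle\Delta_i,\Delta_i^t\rangle_F\,dt,\qquad\Delta_i^t=\EE[\Delta_i(R_t)\mid R].
\end{equation}
For every value of $R$ and every fixed operator $X$, we claim that
\begin{equation}\label{bessel}
q\sum_i\|X^\top\Delta_i^t\|_F^2\le\frac{\|X\|_F^2}{1-t}.
\end{equation}
Condition also on the retained points. The added counts $n_i$ are independent Poisson variables of mean $\mu=(1-t)q$, so the variables $(n_i-\mu)/\sqrt\mu$ are orthonormal. The coefficient of $X^\top\Pi_l(R_t)$ on the $i$th of these is $-\sqrt\mu\,\EE X^\top\Delta_i(R_t)$. Bessel's inequality and $\|\Pi_l\|\le1$, followed by Jensen's inequality over the retained points, give (\ref{bessel}).

Suppose that we write $\Delta_i$ as a sum of terms $XY_i$, where $X$ may depend on $R$ but not on $i$. By (\ref{bessel}) and the Cauchy--Schwarz inequality, each term contributes at most
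\begin{equation}\label{weight}
2\big(\EE\|X\|_F^2\big)^{1/2}\Big(\EE\,q\sum_i\|Y_i\|_F^2\Big)^{1/2}
\end{equation}
to (\ref{cov}). The same holds for a term that is averaged over an auxiliary random set. We use the decomposition
$$\Delta_i=(\Pi_{l-1}-\Pi_{l+1})\Delta_i+(I-\Pi_{l-1})\Delta_i+\Pi_{l+1}\Delta_i.$$

For the first term, take $X=\Pi_{l-1}-\Pi_{l+1}$. By (\ref{pigeon}), it contributes $O(n/\sqrt L)$.

For the second term, take $X=I$. Since $\Delta_i\preceq(I+\Lambda_l\bQ_{l-1})^{-1}$,
$$\|(I-\Pi_{l-1})\Delta_i\|_F^2\le\|(I-\Pi_{l-1})\Delta_i(I-\Pi_{l-1})\|\,\tr\Delta_i\le\frac{\Lambda_{l-1}}{\Lambda_l}\tr\Delta_i.$$
So this term also contributes $O(n/\sqrt L)$.

For the third term, put $\Gamma=\Pi_{l+1}(R)\Pi_l(R)$. The resolvent identity gives
$$\Pi_{l+1}\Delta_i=\Lambda_l\,\EE_{T'}\big[\Gamma D_i\,\Pi_l(R+i)\big].$$
Here $T'$ is $\xi_l$-random, and $D_i$ is as in Lemma \ref{compare} with $T=N(R)\cup T'$. Apply that lemma with $\alpha=(L\Lambda_l)^{-2}$ and density $\xi_*/(L+1)$. We have $\Gamma=\Pi_{l+1}-\Lambda_l\Pi_{l+1}\bQ_l\Pi_l$ and
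$$\|\Pi_{l+1}\bQ_l\|\le\|\Pi_{l+1}\bQ_{l+1}^{1/2}\|\le\Lambda_{l+1}^{-1/2}.$$
It follows that $\EE_{T'}\rho\le\tr(\Gamma\bQ_{l+1}\Gamma^\top)=O(n\Lambda_l^2/\Lambda_{l+1})$.

Let $X$ be the operator from the lemma, and split $\Gamma D_i=\Gamma XD_i+\Gamma(I-X)D_i$. Since $q\sum_i\|D_i\|_F^2\le q\sum_i|N(i)|=bn$, the bound (\ref{weight}) for the first part is $O(\Lambda_l\sqrt\alpha\,n)=O(n/L)$. For the second part, it is
$$O(n)\,\Lambda_l\Big(\frac{\Lambda_l^2}{\alpha\Lambda_{l+1}}+\alpha L+\frac\kappa\alpha\Big)^{1/2}=O(n/\sqrt L)+o(n).$$
Choose $L$ large, and then $\kappa$ small. The lemma follows with $\Lambda_*=\Lambda_L$.
\end{proof}

\subsection{The Sharp Lower Bound}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $J=\lceil1/\eta\rceil+1$ and $\xi_*=p\beta\eta/(8J)$. Let $\epsilon$ be sufficiently small in terms of $\eta$, and take $b,\xi,\Lambda$ from Lemma \ref{conc}. Constants in $O(\eta)$ depend only on $\delta$. Other implied constants may also depend on $\eta$, but not on $\epsilon$.

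\medskip\noindent\emph{The kills.}
Let $R_1,\dots,R_J$ be independent Poisson sets of rate $b/(J-1)$, and let $R$ be their sum. Its rate $b'$ lies between $(1-3\eta)\beta$ and $(1-\eta)\beta$. The size of $N(R)$ has mean $(1-e^{-b'})n\le(\delta-p\beta\eta)n$ and variance at most $n+\beta\kappa n^2$. So with probability $1-o(1)$,
\begin{equation}\label{budget}
|N(R)|\le(\delta-p\beta\eta/2)n.
\end{equation}

\medskip\noindent\emph{The fixed subspace.}
The set $R-R_a$ has rate $b$ and is independent of $R_a$. Put $\Pi_a=\Pi(R-R_a)$ and $\bar\Pi=\EE\Pi_a$. Since $\Pi_a\preceq(I+\Lambda Q_{N(R-R_a)})^{-1}$,
$$\tr\bar\Pi\le e^{-b}n+1+\eta(n+1)=(p+O(\eta))n.$$
Let $U$ be spanned by the eigenvectors of $\bar\Pi$ with eigenvalue at least $1-\eta$. Then $\dim U\le(p+O(\eta))n$. Apply Lemma \ref{lewis} to $U$ with lower bounds $\eta\omega_i$. This gives a matrix $M$ and weights $w_i\ge\eta\omega_i\ge\eta n/k$ with $\sum w_i\le(p+O(\eta))n$. None of these depend on $R$.

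Let $x,x_a\in\RR^\cI$ be the count vectors of $R$ and $R_a$. Put $y=Mx$ and $c_i=x_i/w_i$. The sum $\sum c_i$ has mean at least $(b'/s)|\cI|^2/\sum w_i$ and variance $O((k/d)^2/m)$. So with probability $1-o(1)$,
\begin{equation}\label{gain}
\sum_ic_i\ge(1-O(\eta))\frac{\beta k}{pd}.
\end{equation}
We will show that every decoder has $\ell_1$ error almost as large as this sum.

\medskip\noindent\emph{The vector $y$ is almost bounded.}
By Lemma \ref{lewis}(c), $\sum_i\omega_i(\EE y_i)^2=O(n/d^2)=o(m)$. Each $y_i-\EE y_i$ is a centered Poisson sum with jumps in $[-1,1]$. By Lemma \ref{lewis}(b), its variance is at most $\sigma^2=\beta/(\eta d)$. Bennett's inequality gives $\PP(|y_i-\EE y_i|\ge u)\le2(e\sigma^2/u)^u$. Integrating,
$$\EE\big(|y_i-\EE y_i|-1-\eta\big)_+^2=O(d^{-1-\eta}).$$
Since $\sum\omega_i\le3n$, clipping the centered entries gives
\begin{equation}\label{flat}
\hat y\in(1+\eta)\cZ+g_0,\qquad\EE\|g_0\|^2=o(m).
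\end{equation}

\medskip\noindent\emph{Comparing $\hat y$ with $\hat c$.}
By Lemma \ref{lewis}(a), $\hat c-\hat y$ is orthogonal to $U$ for every value of $x$. On $U^\perp$, the operator $I-\bar\Pi$ has an inverse of norm at most $1/\eta$. Hence $\hat c-\hat y=(I-\bar\Pi)Vx$ for a fixed linear map $V:\RR^\cI\to H$. By Lemma \ref{lewis}(c), both $\|\hat y\|^2$ and $\|\hat c\|^2$ are at most $\eta^{-1}\sum x_i^2/w_i$. So $\|V\|^2=O(k/n)$.

Put $v_a=Vx_a$. The entries of $x_a$ are independent, with mean and variance $O(1/s)$. For a fixed operator $F$ with $\|F\|\le1$, separating the mean from the variance gives
$$\EE\|Fv_a\|^2=O\big(\|F\|_F^2/d+m/d\big).$$
Taking $F=I$ gives $\EE\|v_a\|^2=O(m)$. We may also condition on $R-R_a$ and take $F=\Pi_a-\bar\Pi$. Using Lemma \ref{conc} and $I-\Pi_a=\Lambda\bQ(R-R_a)\Pi_a$, we obtain
\begin{equation}\label{diff}
\hat c-\hat y=\sum_{a=1}^J\bQ(R-R_a)(\Lambda\Pi_av_a)+g_1,\qquad\EE\|g_1\|^2=O(\epsilon m).
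\end{equation}

\medskip\noindent\emph{The remaining stragglers.}
By Markov's inequality, we can fix an outcome for which (\ref{budget}) and (\ref{gain}) hold, $\sum_a\|v_a\|^2=O(m)$, and $\|g_0+g_1\|^2=O(\epsilon m)$. Apply Lemma \ref{realize} to each term of the sum in (\ref{diff}). The $J$ resulting sets have a union $T''$ of size at most $p\beta\eta n/4+o(n)$. Together with (\ref{flat}), this gives
$$\hat c\in(1+\eta+J\epsilon)\cZ+z+g,\qquad z\perp W_{N(R)\cup T''},\qquad\|g\|^2=O(\epsilon m).$$
Now apply Lemma \ref{repair} to $g$ with $t=\eta$. For $J\epsilon\le\eta$, we get
\begin{equation}\label{cert}
\hat c\in(1+4\eta)\cZ+z+\sum_{i\in R'}c_i'h_i,\qquad|R'|+\sum_i|c_i'|=O(\epsilon m).
\end{equation}
Let $T=N(R)\cup T''\cup N(R')$. Since $R'\subseteq\cI$, we have $|N(R')|=O(\epsilon n)$. For small $\epsilon$, (\ref{budget}) gives $|T|\le\delta n$.

Take any decoding vector $x'$ that vanishes on $T$, and let $f$ be the restriction of $\ones-\G x'$ to $\cI$. Then $f\in W_T$, and $f_i=1$ for every $i\in\cI$ that belongs to $R$ or $R'$. Taking the inner product of (\ref{cert}) with $f$, and using $1/\omega_i\le k/n$,
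$$\sum_ic_i\le(1+4\eta)\|f\|_1+O(\epsilon k/d).$$
By (\ref{gain}), a sufficiently small $\epsilon$ gives $\err(T)\ge(1-O(\eta))\beta/(pd)$. Since $\beta/p=c(\delta)$, rescaling $\eta$ completes the proof.
\end{proof}

\section{Conclusion and Open Problems}

For bounded gradients and adversarial stragglers, the optimal error of a linear gradient code is inversely proportional to its replication factor. RIP-1 leads to codes with this error, and a greedy adversary shows that no linear code has error of smaller order. For small overlap, the constant is $\ln(1/(1-\delta))/(1-\delta)$. The same bounds apply to exact partial recovery with one message per node, where the $\ell_1$ error is the fraction of gradients lost.

\bigskip
{\bf Large overlap:} We have not determined the constant for unrestricted codes. It lies between $\delta/(1-\delta)$ and $c(\delta)$, and we conjecture that it equals $c(\delta)$. We also do not know whether the stragglers in Theorem \ref{sharp} can be found in polynomial time.

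\bigskip
{\bf Explicit codes and faster decoding:} Our code is random, and its decoder solves a linear program. It would be useful to attain the same constant with an explicit matrix and a linear-time decoder.

\bigskip
{\bf Nonlinear encoders:} Our lower bounds allow any decoder, but they assume that each node sends one fixed linear combination of its gradients. Can deterministic nonlinear messages of comparable length achieve error $o(1/d)$?

\end{document}
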